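\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\paren}[1]{\left( #1 \right)}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Factorization Bounds for\\ Differentially Private Decaying Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bounds of Henzinger, Upadhyay, and Upadhyay (SODA 2024) on the $\gamma_2$ and $\gamma_F$ norms of the matrices that encode decaying sums. We prove their main theorem, with the same constants and the same factorization, in under a page and directly from the definitions.

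The lower bound follows from the triangle inequality for angles: a cheaper factorization would join two perpendicular vectors by three turns that add up to less than a right angle. The upper bound follows from a finite binomial expansion. The proof needs no duality, eigenvalues, infinite Toeplitz operators, convergence estimates, or derivatives. It also shows that the lower bound is attained for $2\times 2$ matrices.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A server that reports its load, or a health agency that reports case counts, cares more about today's data than about last month's. A \emph{decaying sum} expresses this preference by weighting each item of a stream according to its age. When the items describe individuals, the whole sequence of published sums should be differentially private.

Dwork et al.~\cite{DNPR} and Chan et al.~\cite{CSS} began the study of this task with unweighted sums, and Bolot et al.~\cite{BFMNT} treated several particular kinds of decay. Henzinger, Upadhyay, and Upadhyay~\cite{HUU} then handled all positive non-increasing weights with one algorithm. Their main theorem bounds the factorization norms of the weight matrix. Its proof is heavier than its statement requires in three places:
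\begin{enumerate}
\item The lower bound passes to the dual of the $\gamma_2$ norm. It needs a carefully chosen witness, a singular value computation, and a separate claim to pass from dimension $2$ to larger dimensions.
\item The factorization is cut out of an infinite Toeplitz operator, and the existence of its symbol is justified by convergence estimates.
\item The entries of the factors are found by repeated differentiation, using Fa\`a di Bruno's formula.
\end{enumerate}
We replace the first step by one inequality between four angles, and the other two by expanding a polynomial in a finite matrix. The proof is in Section~\ref{sec:mainproof}.

\subsection{Main Result}
\label{sec:mainresult}
The theorems in this section are those of~\cite{HUU}, and our contribution is the proof. The upper bound is expressed through the following polynomials.

\begin{definition}[Bell polynomials~\cite{Bell}]
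\label{def:bell}
For integers $1\le k\le n$,
\[
B_{n,k}(s_1,s_2,\dots)= n!\sum \prod_{i\ge 1}\frac{1}{j_i!}\paren{\frac{s_i}{i!}}^{j_i},
\]
summed over the sequences $(j_1,j_2,\dots)$ of non-negative integers with $\sum_i j_i=k$ and $\sum_i i j_i=n$.
\end{definition}

\noindent\textbf{Factorization norms of decaying sum matrices.}
Write $\norm{L}_{2\to\infty}$ for the largest Euclidean length of a row of $L$, $\norm{R}_{1\to2}$ for the largest Euclidean length of a column of $R$, and $\norm{L}_F$ for the Frobenius norm. Then
\[
\gamma_2(A)=\inf_{LR=A}\norm{L}_{2\to\infty}\norm{R}_{1\to2}
\qquad\text{and}\qquad
\gamma_F(A)=\inf_{LR=A}\norm{L}_{F}\norm{R}_{1\to2},
\]
where the factors are real and the inner dimension is arbitrary. Throughout, $f:\{1,2,\dots\}\to(0,\infty)$ is non-increasing with $f(1)=1$, and $M_f$ is the $T\times T$ matrix with
\[
M_f[i,j]=\begin{cases} f(i-j+1) & i\ge j,\\ 0 & i<j.\end{cases}
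\]

\begin{theorem}[Bounds on factorization norms {\cite[Theorem 2]{HUU}}]
\label{thm:main}
For $n\ge1$, put
\begin{equation}
s_n=n!\,f(n+1)\qquad\text{and}\qquad
a_n=\frac1{n!}\sum_{k=1}^n B_{n,k}(s_1,s_2,\dots)\prod_{m=0}^{k-1}\paren{\frac12-m}.
\label{eq:an}
\end{equation}
For every $T\ge2$,
\[
1<\frac{2}{\sqrt{4-f(2)^2}}\le\gamma_2(M_f)\le 1+\sum_{n=1}^{T-1}a_n^2
\qquad\text{and}\qquad
\gamma_F(M_f)\le\sqrt T\,\gamma_2(M_f).
\]
\end{theorem}

The condition $T\ge2$ is implicit in~\cite{HUU}. For $T=1$ both norms equal $1$, so only the upper bounds hold.

Two explicit estimates accompany this theorem in~\cite{HUU}. We derive them as well, in Sections~\ref{sec:polynomial} and~\ref{sec:exponential}. Multiplying either one by $\sqrt T$ gives a bound on $\gamma_F(M_f)$.

\begin{theorem}[cf.\ {\cite[Theorem 3]{HUU}}]
\label{thm:polynomial}
If $a_n\ge0$ for all $n$, then
\[
\gamma_2(M_f)\le 1+\frac14\sum_{n=1}^{T-1}f(n+1)^2 .
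\]
The hypothesis holds for $f(n)=n^{-c}$ with any real $c>0$. For $c>1/2$, this gives $\gamma_2(M_f)\le 1+(\zeta(2c)-1)/4$, where $\zeta$ is the Riemann zeta function.
\end{theorem}

\begin{theorem}[cf.\ {\cite[Theorem 4]{HUU}}]
\label{thm:exponential}
Let $f(n)=\alpha^{1-n}$ with $\alpha\ge1$, the exponential weight normalized so that $f(1)=1$. Then
\[
\gamma_2(M_f)\le 1+\frac1\pi\sum_{n=1}^{T-1}\frac1{n\alpha^{2n}}.
\]
For $\alpha>1$, the sum is at most $\frac{\alpha^2}{(\alpha^2-1)^2}-\frac{\alpha^2}{T(\alpha^2-1)\alpha^{2T}}$.
\end{theorem}

\subsection{Applications in Differential Privacy}
Our proof constructs the same lower-triangular square root $H$ of $M_f$ that the algorithm of~\cite{HUU} uses, so their application to privacy is unaffected. We recall the connection. On a stream $x\in\R^T$, the factorization mechanism~\cite{LMHMR} releases $H(Hx+z)$ for a Gaussian vector $z$. Since $H$ is lower-triangular, coordinate $t$ can be released at time $t$.

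Suppose that neighboring streams differ in one entry by at most $\Delta$, and put $\Gamma=1+\sum_{n=1}^{T-1}a_n^2$. The rows and columns of $H$ have length at most $\sqrt\Gamma$. Hence $x\mapsto Hx$ has $\ell_2$-sensitivity at most $\Delta\sqrt\Gamma$, and $z\sim\mathcal N(0,\sigma_{\varepsilon,\delta}^2\Delta^2\Gamma I)$ gives $(\varepsilon,\delta)$-differential privacy, where $\sigma_{\varepsilon,\delta}$ is the noise multiplier of the Gaussian mechanism~\cite{DR}. Each coordinate of the error $Hz$ then has standard deviation at most $\sigma_{\varepsilon,\delta}\Delta\Gamma$.

\medskip\noindent\textbf{Comparison with prior work.}
The tools we use are classical, and their sources are as follows.

(A) The inequality between four angles in our lower bound is the easy half of the Tsirelson--Landau--Masanes description of $2\times2$ quantum correlation matrices~\cite{Tsirelson,Landau,Masanes}. Our observation is that, after the substitution $f(2)=2\sin\theta$, it gives exactly the bound of~\cite{HUU} with nothing left to compute. We claim no new result about $2\times2$ matrices. Their $\gamma_2$ norm, also called the Hadamard or Schur multiplier norm, was studied geometrically by Cowen, Debro, and Sepanski~\cite{CDS}, and the value $2/\sqrt3$ for $f(2)=1$ is well known~\cite{Livshits}.

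(B) The square root factorization is due to Bennett~\cite{Bennett} and Fichtenberger et al.~\cite{FHU} for constant $f$, and to~\cite{HUU} for general $f$. Taking the square root of the identity plus a nilpotent matrix by a binomial sum is a textbook device, as is passing from integer to fractional exponents by a polynomial identity. The expansion of a power in Bell polynomials can be found in Comtet~\cite[Chapter 3]{Comtet}. The binomial series also appears in an appendix of~\cite{HUU}, where it is used only to show that the square root of the symbol exists.

(C) Later papers give other factorizations and sharper bounds for particular weights~\cite{HU,KL,HKU,HKUU,Upadhyay}. We know of no proof of the whole of Theorem~\ref{thm:main} other than the original one. Section~\ref{sec:comparison} gives the details.

\section{Useful Preliminaries and Results}
\subsection{Angles}
For non-zero $x,y\in\R^d$, let $\angle(x,y)\in[0,\pi]$ be the angle whose cosine is $\langle x,y\rangle/(\norm{x}_2\norm{y}_2)$. We include the usual proof that angles obey the triangle inequality.

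\begin{fact}
\label{fact:angles}
For non-zero $x,y,z\in\R^d$, we have $\angle(x,z)\le\angle(x,y)+\angle(y,z)$.
\end{fact}
\begin{proof}
Let $\phi=\angle(x,y)$ and $\psi=\angle(y,z)$. We may assume that the vectors have length $1$ and that $\phi+\psi\le\pi$. The components of $x$ and $z$ perpendicular to $y$ have lengths $\sin\phi$ and $\sin\psi$. By Cauchy--Schwarz, $\langle x,z\rangle\ge\cos\phi\cos\psi-\sin\phi\sin\psi=\cos(\phi+\psi)$.
\end{proof}

\subsection{Combinatorics}
We regard $\binom rk=\frac1{k!}\prod_{m=0}^{k-1}(r-m)$ as a polynomial in $r$. Theorems~\ref{thm:polynomial} and~\ref{thm:exponential} use two further standard facts, which Theorem~\ref{thm:main} does not need. With $w_k=4^{-k}\binom{2k}{k}$, they are the formal binomial series for $(1-y)^{-1/2}$ and Wallis' inequality:
\begin{equation}
\Big(\sum_{k\ge0}w_ky^k\Big)^2=\frac1{1-y}
\qquad\text{and}\qquad
w_k^2\le\frac1{\pi k}\quad(k\ge1).
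\label{eq:wallis}
\end{equation}

\section{Proofs of Results in Section~\ref{sec:mainresult}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

\noindent\textbf{Lower bound.}
Write $f(2)=2\sin\theta$ with $0<\theta\le\pi/6$. The claimed bound is then $1/\cos\theta$, which exceeds $1$. Suppose that $M_f=LR$ with $\norm{L}_{2\to\infty}\norm{R}_{1\to2}<1/\cos\theta$. Let $u_i$ be the rows of $L$ and $v_j$ the columns of $R$. They are non-zero because $\langle u_i,v_i\rangle=1$. For $1\le j\le i\le2$,
\[
\cos\angle(u_i,v_j)=\frac{M_f[i,j]}{\norm{u_i}_2\norm{v_j}_2}>M_f[i,j]\cos\theta=
\begin{cases}
\cos\theta & i=j,\\
\sin2\theta=\cos\paren{\frac\pi2-2\theta} & (i,j)=(2,1).
\end{cases}
\]
But $\langle u_1,v_2\rangle=M_f[1,2]=0$, so Fact~\ref{fact:angles} gives the contradiction
\begin{equation}
\frac\pi2=\angle(u_1,v_2)\le\angle(u_1,v_1)+\angle(v_1,u_2)+\angle(u_2,v_2)
<\theta+\paren{\frac\pi2-2\theta}+\theta=\frac\pi2 .
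\label{eq:angles}
\end{equation}

\noindent\textbf{Upper bounds.}
Let $S$ be the $T\times T$ matrix with ones just below the diagonal and zeros elsewhere. Its power $S^n$ has ones on the $n$-th subdiagonal, and vanishes for $n\ge T$. Put
\[
N=M_f-I=\sum_{i=1}^{T-1}\frac{s_i}{i!}S^i
\qquad\text{and}\qquad
P(r)=\sum_{k=0}^{T-1}\binom rk N^k .
\]
Since $N^k=0$ for $k\ge T$, the binomial theorem gives $P(r)=M_f^{\,r}$ for $r=0,1,2,\dots$. The entries of $P(r)^2-P(2r)$ are therefore polynomials in $r$ with infinitely many roots, so they vanish identically. In particular, $H=P(1/2)$ satisfies $H^2=M_f$.

For $k\ge1$, expand $N^k$ by the multinomial theorem. The terms that take the $i$-th summand $j_i$ times contribute $k!\prod_i\frac1{j_i!}(s_i/i!)^{j_i}$ to the coefficient of $S^n$, where $n=\sum_i ij_i$. By Definition~\ref{def:bell} and eq.~\eqref{eq:an},
\[
N^k=\sum_{n=k}^{T-1}\frac{k!}{n!}B_{n,k}(s_1,s_2,\dots)\,S^n,
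\qquad\text{and so}\qquad
H=I+\sum_{n=1}^{T-1}a_nS^n .
\]
Every row and every column of $H$ thus has squared length at most $1+\sum_{n=1}^{T-1}a_n^2$. Taking $L=R=H$ proves the upper bound on $\gamma_2(M_f)$.

Finally, any $L$ with $T$ rows satisfies $\norm{L}_F\le\sqrt T\norm{L}_{2\to\infty}$, so $\gamma_F(M_f)\le\sqrt T\,\gamma_2(M_f)$. \qed

\begin{remark}[Sharpness and hypotheses]
\label{rem:sharp}
Eq.~\eqref{eq:angles} also points to an optimal factorization for $T=2$. Take $u_1,v_1,u_2,v_2$ in the plane, each of length $(\cos\theta)^{-1/2}$, at polar angles $0$, $\theta$, $\frac\pi2-\theta$, $\frac\pi2$. Then $\langle u_i,v_j\rangle=M_f[i,j]$, so the lower bound is attained.

The proof of the upper bounds applies to every real-valued $f$ with $f(1)=1$. The proof of the lower bound needs in addition only $0<f(2)\le\sqrt2$, that is, $0<\theta\le\pi/4$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:polynomial}}
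\label{sec:polynomial}
Comparing the $n$-th subdiagonals in $H^2=M_f$, for any $T>n$, gives
\begin{equation}
f(n+1)=2a_n+\sum_{\ell=1}^{n-1}a_\ell a_{n-\ell}\qquad(n\ge1).
\label{eq:recurrence}
\end{equation}
If all the coefficients are non-negative, then $0\le a_n\le f(n+1)/2$, and the stated bound follows from Theorem~\ref{thm:main}.

It remains to check the hypothesis for $f(n)=n^{-c}$. Let $g_n=f(n+1)$ for $n\ge0$, and define the formal series $b(x)=\sum_{k\ge1}b_kx^k$ by $\sum_{n\ge0}g_nx^n=1/(1-b(x))$. By eq.~\eqref{eq:recurrence}, $1+\sum_{n\ge1}a_nx^n$ is a square root of this series. The same recurrence shows that a square root with constant term $1$ is unique. Eq.~\eqref{eq:wallis} therefore gives
\begin{equation}
1+\sum_{n\ge1}a_nx^n=\sum_{k\ge0}w_k\,b(x)^k .
\label{eq:reciprocal}
\end{equation}
So it suffices that all $b_k$ be non-negative. This is a result of Kaluza, and we repeat the classical argument.

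\begin{claim}[Kaluza~\cite{Kaluza}]
If the ratios $\rho_n=g_{n+1}/g_n$ are non-decreasing in $n\ge0$, then $b_k\ge0$ for all $k\ge1$.
\end{claim}
\begin{proof}
By the definition of $b(x)$, we have $g_n=\sum_{k=1}^nb_kg_{n-k}$ for $n\ge1$. Thus $b_1=g_1>0$. Substituting this expression for $g_n$ and $g_{n+1}$ into $g_{n+1}=\rho_ng_n$ gives
\[
b_{n+1}=\sum_{k=1}^nb_k\,g_{n-k}\,(\rho_n-\rho_{n-k}),
\]
which is non-negative by induction.
\end{proof}

For $f(n)=n^{-c}$, the ratios $\rho_n=\big(\frac{n+1}{n+2}\big)^c$ increase, so the claim applies. If $c>1/2$, then also $\sum_{n=1}^{T-1}f(n+1)^2\le\zeta(2c)-1$. \qed

\subsection{Proof of Theorem~\ref{thm:exponential}}
\label{sec:exponential}
Here $b(x)=x/\alpha$, so eq.~\eqref{eq:reciprocal} reads $a_n=w_n\alpha^{-n}$. The first bound follows from Theorem~\ref{thm:main} and Wallis' inequality. For $\alpha>1$, put $q=\alpha^{-2}$. The second bound is a rearrangement of
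\[
\sum_{n=1}^{T-1}\frac{q^n}{n}+\frac{q^T}{T(1-q)}\le\sum_{n\ge1}q^n=\frac q{1-q}\le\frac{q}{(1-q)^2}.
\]
This completes the proof. \qed

\section{Detailed Comparison with Prior Work}
\label{sec:comparison}

\subsection{Comparison with the original proof}
For the lower bound, Henzinger et al.~\cite{HUU} invoke Haagerup's dual characterization of $\gamma_2$~\cite{Haagerup}, of which the easier direction suffices. Their witness is a rotation through an angle with sine $\sqrt{(4-2f(2)^2)/(4-f(2)^2)}$. They form its entrywise product with the $2\times2$ matrix $M_f$, find the spectral norm of the product by solving a quadratic equation, and use duality again to pass to larger $T$. Eq.~\eqref{eq:angles} replaces all of these steps. It treats every $T$ at once, its only calculation is $2\sin\theta\cos\theta=\sin2\theta$, and its equality case explains the constant (Remark~\ref{rem:sharp}).

For the upper bound, the factorization is theirs and we shorten its justification. They establish the existence of the square root by an analytic lemma and its coefficients by Fa\`a di Bruno's formula. The finite sum $P(1/2)$ supplies both. For Theorem~\ref{thm:polynomial}, they obtain eq.~\eqref{eq:recurrence} from an inversion formula for Bell polynomials, whereas we read it off from $H^2=M_f$.

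\subsection{Comparison with later bounds}
Henzinger and Upadhyay~\cite[Theorem 1.1]{HU} avoid Bell polynomials by changing the factorization. With $\omega=e^{\pi\mathrm i/T}$, they prove
\[
\gamma_2(M_f)\le\frac1{2T}\sum_{k=0}^{2T-1}\Big|\sum_{n=0}^{T-1}f(n+1)\,\omega^{kn}\Big| .
\]
This is the better bound for continual counting, but it does not imply the upper bound of Theorem~\ref{thm:main}. For example, take $T=3$ and $f(2)=f(3)=1/5$. Their bound equals $(2+\sqrt{28/25})/3>1.0194$, while $a_1=0.1$ and $a_2=0.095$ give $1+a_1^2+a_2^2=1.019025$.

Kalinin and Lampert~\cite{KL} compute the square root for the particular weights that arise from momentum and weight decay. For constant $f$, the papers~\cite{HKU,HKUU,Upadhyay} prove much sharper estimates for large $T$, and~\cite{HKUU} determines $\gamma_2(M_f)$ up to an additive $o(1)$. These results do not cover general non-increasing weights.

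\end{document}
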